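# k-Submodular Maximization Under Individual Knapsack Constraints: A Short Analysis and Corrected Streaming Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Pham and Ha stated a two-pass streaming guarantee for maximizing a $k$-submodular function under individual knapsack constraints. It has $O(nk\log(B)/\epsilon)$ query complexity, $O(B\log(B)/\epsilon)$ space complexity, and ratio $\frac{1-\epsilon}{2(k+1)}$ for monotone objectives or $\frac{1-\epsilon}{2k+3}$ for non-monotone ones. Here $n$ is the number of elements and $B$ is the total budget. We show that their algorithm can miss this guarantee when the budgets are unequal. We then prove the guarantee for corrected deterministic algorithms, under the conventions that costs are at least 1 and that $k\ge2$ in the non-monotone case. If the objective is monotone, or the largest budget is at most twice the second largest, one pass suffices and the proof rests on a single telescoping sum. The remaining case uses a second pass and a longer argument with large constants.

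*Keywords*: Approximation algorithms; streaming algorithms; $k$-submodular maximization; individual knapsack constraints.

## 1. Introduction

A $k$-submodular function describes diminishing returns when each selected item also receives one of $k$ types. Standard examples are influence maximization with $k$ topics and sensor placement with $k$ kinds of sensors (Ohsaka and Yoshida, 2015).

Let $V$ have $n$ elements, and write $[k]=\{1,\dots,k\}$. A *$k$-set* is a tuple $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $V$. A non-negative function $f$ on $k$-sets is *$k$-submodular* if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)\quad\text{for all }\mathbf x,\mathbf y, \tag{1}$$
where the $i$th parts of $\mathbf x\sqcap\mathbf y$ and $\mathbf x\sqcup\mathbf y$ are $X_i\cap Y_i$ and $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$.

In *$k$-submodular maximization under individual knapsack constraints* (kSMIK), each element has a cost $c(e)$ and each type has a budget $B_i$. The task is to maximize $f(\mathbf x)$ subject to $c(X_i)\le B_i$ for every $i$. We put $B=\sum_iB_i$ and order the budgets so that $B_1\ge\dots\ge B_k>0$.

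The main theorem of Tran *et al.* (2025, Theorem 2) concerns their two-pass algorithm Str. It asserts $O(nk\log(B)/\epsilon)$ queries, $O(B\log(B)/\epsilon)$ space, and the ratios $\frac{1-\epsilon}{2(k+1)}$ for monotone $f$ and $\frac{1-\epsilon}{2k+3}$ for non-monotone $f$. Both items of that theorem print the word "monotone". We take the stronger reading, which is the one in their abstract.

### 1.1. *Our contribution*

We assume that $c(e)\ge1$, and that $k\ge2$ when $f$ is non-monotone. The proof of Tran *et al.* uses both conventions implicitly.

- **A correction.** Str has no constant ratio even for an additive objective with $k=2$ (Example 1). The guarantee can therefore be proved only after changing the algorithm.
- **A short proof.** With a corrected selection rule, one pass attains the stated bounds if $f$ is monotone or $B_1\le2B_2$ (Theorem 1). One telescoping sum, bounded term by term, replaces the half-step solutions and the two-case analysis of the original. The tuning parameter $\alpha$ and the second pass are not needed.
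- **All budgets.** For non-monotone $f$ with $B_1>2B_2$, the corrected rule can fail too (Example 2). A two-pass extension covers this case and gives the whole guarantee (Theorem 2).

The simplification lies in Secs. 4.1 and 4.2. The extension is longer, and its hidden constants are impractically large. We know of no earlier valid proof for the case it treats.

### 1.2. *Organization*

Section 2 reviews earlier work and credits the ideas we borrow. Section 3 fixes notation, and Sec. 4 gives the algorithms and proofs. Section 5 contains the two examples, and Sec. 6 concludes.

## 2. Related Work

***k*-submodular maximization.** The analysis of double greedy (Buchbinder *et al.*, 2015) turns an optimal solution into the algorithm's solution one element at a time. Ward and Živný (2016) and Ohsaka and Yoshida (2015) use this device for $k$-submodular functions. Lemma 1 is this known device, indexed by arrival time as in Spaeh *et al.* (2025). Chen *et al.* (2026) give an offline randomized $(1/2-\epsilon)$-approximation for a fixed number of knapsacks. Their constraints apply to the selected elements regardless of type.

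**Streaming algorithms.** Maintaining geometric guesses during the stream is due to Badanidiyuru *et al.* (2014). Huang *et al.* (2020) handle a knapsack using density thresholds, the best singleton, and substitutes for a large optimal item. Pham *et al.* (2021) treat $k$-submodular objectives with a common budget. Their randomized algorithm filters the types before choosing one, as ours does. Their deterministic analysis is the model for Tran *et al.* (2025), the work closest to this paper.

Ene and Nguyen (2022) and Spaeh *et al.* (2025) obtain constant ratios for individual cardinality constraints. The latter also treat individual knapsacks with small items, and they single out a dominant budget as an obstacle for non-monotone objectives. Hajiaghayi *et al.* (2026) obtain a one-pass $(1/2-\epsilon)$-approximation for monotone submodular maximization under a knapsack. Running it for each type gives $(1/2-\epsilon)/k$ for monotone kSMIK, but its memory constant comes from Ramsey's theorem.

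Our extension uses two further known ideas. One is to combine two disjoint solutions with unconstrained maximization (Gupta *et al.*, 2010; Chekuri *et al.*, 2015). The other is that, among many disjoint additions to a solution, some addition does little harm (compare Buchbinder *et al.*, 2014).

## 3. Preliminaries

**Notations.** We write $\mathbf x(e)=i$ if $e\in X_i$ and call $i$ the *position* of $e$. If $e$ is outside $\operatorname{supp}(\mathbf x)=\bigcup_iX_i$, then $\mathbf x(e)=0$. We write $\mathbf x\sqsubseteq\mathbf y$ if $X_i\subseteq Y_i$ for all $i$, and $c_i(\mathbf x)=c(X_i)$. The empty $k$-set is $\mathbf 0$, and $(e,i)$ is the singleton with $e$ at position $i$. We fix an optimal solution $\mathbf o=(O_1,\dots,O_k)$ of value $\mathsf{opt}$.

**The objective function.** The function $f$ is given by a value oracle, and $f(\mathbf 0)=0$. For $e\notin\operatorname{supp}(\mathbf x)$, let $\Delta_{(e,i)}f(\mathbf x)=f(\mathbf x\sqcup(e,i))-f(\mathbf x)$. Ward and Živný (2016) proved that (1) is equivalent to the following two properties together, *orthant submodularity* and *pairwise monotonicity*:
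$$\Delta_{(e,i)}f(\mathbf x)\ge\Delta_{(e,i)}f(\mathbf y)\qquad(\mathbf x\sqsubseteq\mathbf y,\ e\notin\operatorname{supp}(\mathbf y)), \tag{2}$$
$$\Delta_{(e,i)}f(\mathbf x)+\Delta_{(e,j)}f(\mathbf x)\ge0\qquad(i\ne j). \tag{3}$$

Let $M$ be the largest value of a feasible singleton, or $0$ if there is none. By (2), $\Delta_{(e,i)}f(\mathbf x)\le f((e,i))\le M$ whenever $c(e)\le B_i$. A feasible $k$-set has at most $B$ elements, so $\mathsf{opt}\le BM$. We assume $B\ge2$, since otherwise at most one element can be selected.

**Streaming algorithm.** In each pass the elements arrive in an arbitrary order. Space is the number of stored elements. Throughout, $\epsilon\in(0,1)$.

## 4. Proposed Algorithms

Each algorithm tries to reach a target value $A$, and we show that failure forces $\mathsf{opt}$ to be small. We first fix $A$ and then show how to guess it.

### 4.1. *Streaming with a known target* (Scan)

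Scan starts from a feasible $k$-set $\mathbf z$ and charges a price $\lambda_i>0$ per unit of cost at position $i$. Until Sec. 4.3, we use only $\mathbf z=\mathbf 0$.

> **Algorithm 1.** Scan$(\mathbf z,\lambda)$.
>
> 1. Set $\mathbf s\leftarrow\mathbf z$.
> 2. For each arriving $e\notin\operatorname{supp}(\mathbf z)$:
>    - let $I=\{i\in[k]: c_i(\mathbf s)+c(e)\le B_i\text{ and }\Delta_{(e,i)}f(\mathbf s)\ge\lambda_ic(e)\}$;
>    - if $I\neq\emptyset$, add $e$ to $\mathbf s$ at a position of largest gain in $I$.
> 3. Return $\mathbf s$.

Let $\mathbf s$ be the final solution and $\mathbf s_e$ the solution when $e$ arrives. Let $g_e$ be the gain obtained from $e$, with $g_e=0$ if $e$ is skipped. Sums over $e$ omit $\operatorname{supp}(\mathbf z)$, so $\sum_eg_e=f(\mathbf s)-f(\mathbf z)$.

**Lemma 1.** *For any $\mathbf x\sqsupseteq\mathbf z$ and $\mathbf y\sqsupseteq\mathbf s$,*
$$f(\mathbf x)-f(\mathbf y)=\sum_e\big[d_e(\mathbf x(e))-d_e(\mathbf y(e))\big] \tag{4}$$
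*for numbers that satisfy $d_e(0)=0$ and, for distinct $i,j\in[k]$,*
$$-d_e(j)\le d_e(i)\le\Delta_{(e,i)}f(\mathbf s_e).$$
*If $f$ is monotone, these numbers are non-negative.*

**Proof.** Let $\mathbf u_e$ agree with $\mathbf y$ before $e$ in the stream, agree with $\mathbf x$ after $e$, and omit $e$. Put $d_e(i)=\Delta_{(e,i)}f(\mathbf u_e)$. Changing $\mathbf x$ into $\mathbf y$ in stream order gives (4). The inequalities follow from (3) and (2), because $\mathbf s_e\sqsubseteq\mathbf u_e$. □

We call the bracket in (4) the *term* of $e$.

**Lemma 2.** *For each arriving $e$ and each $i\in[k]$, either*
$$\Delta_{(e,i)}f(\mathbf s_e)\le\max\{g_e,\lambda_ic(e)\} \tag{5}$$
*or $f(\mathbf s_e)+\lambda_ic(e)>f(\mathbf z)+\lambda_i(B_i-c_i(\mathbf z))$.*

**Proof.** If (5) fails, position $i$ was passed over for lack of room, so $c_i(\mathbf s_e)+c(e)>B_i$. Every added element gained at least its price, so $f(\mathbf s_e)\ge f(\mathbf z)+\lambda_i(c_i(\mathbf s_e)-c_i(\mathbf z))$. Combining the two inequalities proves the claim. □

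**Lemma 3.** *Let $\mathbf s=\mathrm{Scan}(\mathbf 0,\lambda)$ with $\lambda_i=2A/B_i$. Suppose that $f(\mathbf s)<A$ and $M<A$.*

- *If $f$ is monotone, then $\mathsf{opt}\le(2k+2)A$.*
- *If $k\ge2$ and $B_1\le2B_2$, then $\mathsf{opt}\le(2k+3)A$.*

**Proof.** Inequality (5) holds whenever $c(e)\le B_i$, since otherwise Lemma 2 gives $2A<f(\mathbf s_e)+\lambda_ic(e)\le f(\mathbf s)+M$.

Apply Lemma 1 with $\mathbf x=\mathbf o$ and $\mathbf y=\mathbf s$. Put $p_e=\lambda_{\mathbf o(e)}c(e)$, where $\lambda_0=0$. Then
$$\sum_ep_e\le2kA,\qquad d_e(\mathbf o(e))\le\max\{g_e,p_e\}.$$
If $f$ is monotone, each term is at most $g_e+p_e$. Hence $\mathsf{opt}\le2f(\mathbf s)+2kA$, which proves the first claim.

For the second claim, we first show that $-d_e(\mathbf s(e))\le2g_e$. This is clear if $e$ is skipped. If $\mathbf s(e)=i\neq0$, choose $j\in\{1,2\}\setminus\{i\}$. Then $B_j\ge B_i/2$, so $\lambda_jc(e)\le2g_e<2A$. In particular $c(e)<B_j$, and (5) gives $-d_e(i)\le d_e(j)\le2g_e$.

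Thus the term of $e$ is at most $2g_e+p_e$ if $d_e(\mathbf o(e))\le p_e$. Otherwise $0<d_e(\mathbf o(e))\le g_e$, so $\mathbf o(e)$ and $\mathbf s(e)$ are both nonzero. The term is then $0$ if they agree, and at most $2d_e(\mathbf o(e))\le2g_e$ if they differ. Summing gives $\mathsf{opt}\le3f(\mathbf s)+2kA$. □

### 4.2. *The one-pass algorithm*

> **Algorithm 2.**
>
> 1. On each arrival, first update the best feasible singleton seen so far and its value $M'$ (initially $\mathbf 0$ and $0$).
> 2. Keep one copy of Scan$(\mathbf 0,(2A/B_i)_i)$ for each integer power $A$ of $1+\epsilon$ in $(M',BM']$. Start it when $A$ enters this interval, and discard it when $A$ leaves. Feed the arriving element to all current copies.
> 3. Return the best among the singleton and the remaining solutions.

**Theorem 1.** *Let all costs be at least 1. Algorithm 2 makes one pass and uses $O(nk\log(B)/\epsilon)$ queries and $O(B\log(B)/\epsilon)$ space. Its approximation ratio is*

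- *$\frac{1-\epsilon}{2(k+1)}$ if $f$ is monotone;*
- *$\frac{1-\epsilon}{2k+3}$ for any $f$, provided that $k\ge2$ and $B_1\le2B_2$.*

**Proof.** There are $O(\log(B)/\epsilon)$ copies at any time. Each makes $O(k)$ queries per element and stores at most $B$ elements. Starting a copy late changes nothing, because every earlier feasible singleton has value less than $A/B$, which is below its price.

Let $F\ge M$ be the value returned. If $F=0$, then $\mathsf{opt}\le BM=0$. Otherwise let $A$ be the least power of $1+\epsilon$ exceeding $F$, so that $F\ge(1-\epsilon)A$. If $A>BM$, then $\mathsf{opt}<A$. If $A\le BM$, the copy for $A$ is present at the end and Lemma 3 applies. Both ratios follow. □

### 4.3. *A dominant budget with a known target* (Extend)

Now let $k\ge2$ and $B_1>2B_2$. The largest position no longer has a partner of comparable price for use in (3). We protect it with two disjoint auxiliary sets instead. To pay for them, we start from a *seed* $\mathbf z$ whose value offsets the loss from an element that does not fit. This allows lower prices.

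We need one observation. Lemma 1 holds for any one-pass rule that adds or skips elements, and for any function satisfying (2) and (3). It has the following consequence:

$$\text{if $e$ is added at the best of all $k\ge2$ positions, its term is at most }2g_e. \tag{6}$$

Indeed, $d_e(\mathbf x(e))\le g_e$, and $-d_e(\mathbf s(e))\le d_e(j)\le g_e$ for any other position $j$.

In particular, let $h$ be submodular on the subsets of a set $X$. The function $H(P,N)=h(P)+h(X\setminus N)$ satisfies (2) and (3). Giving each element its better position takes $O(|X|)$ queries and produces a pair $(W,X\setminus W)$. This is the *double greedy* of Buchbinder *et al.* (2015). For any $Q\subseteq X$, (4) and (6) give $2h(Q)-2h(W)\le2(2h(W)-h(\emptyset)-h(X))$, that is,
$$h(Q)+h(\emptyset)+h(X)\le3h(W). \tag{7}$$

Fix $A$, and put $\eta=A/1200$ and $q=\min\{k,3\}$. For a feasible seed $\mathbf z$ with $m=f(\mathbf z)<A$ and a number $v\in(0,A]$, define:

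- $b_i=B_i-c_i(\mathbf z)$, and $t$, the first position with the largest $b_i$;
- $v_i=v$ for $i\le q$, and $v_i=A$ for $i>q$;
- $D=A-m+v$;
- $\lambda_i=(A-m+v_i)/b_i$ for $i\ne t$, and $\lambda_t=\min_{i\ne t}\lambda_i$.

If $b_i=0$, we take $\lambda_i=\infty$ and $\infty\cdot0=0$. We write $\mathbf x+Z$ for $\mathbf x$ with the elements of $Z$ added at position $t$.

> **Algorithm 3.** Extend$(\mathbf z,v,\theta)$.
>
> 1. Set $X,Y\leftarrow\emptyset$ and $\mu\leftarrow\theta/b_t$.
> 2. Run Scan$(\mathbf z,\lambda)$. Offer each skipped element $e$ at once to $X$ and, if $X$ refuses it, to $Y$. A set $Z$ accepts $e$ if $c(Z)+c(e)\le b_t$ and $\Delta_{(e,t)}f(\mathbf s_e+Z)\ge\mu c(e)$.
> 3. After the pass, put $h(Z)=f(\mathbf s+Z)$. Compute $W\subseteq X$ by double greedy on $h$.
> 4. Output those of $\mathbf s,\ \mathbf z+X,\ \mathbf z+Y,\ \mathbf s+W,\ \mathbf s+Y$ that are feasible.

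**Lemma 4.** *Suppose that $t\le2$ and that all outputs of Extend$(\mathbf z,v,\theta)$ have value below $A$ for every $\theta\in\{\eta,2\eta,\dots,3A\}$. Let $\mathbf x\sqsupseteq\mathbf z$ be a $k$-set whose pairs $(e,i)$ outside $\mathbf z$ satisfy $f((e,i))\le v_i$. Put $C_i=c_i(\mathbf x)-c_i(\mathbf z)$, and let $\kappa\ge1$ satisfy $C_t\le\kappa b_t$. Then*
$$f(\mathbf x)\le(3+\kappa)A-2m+2\kappa(D+\eta)+\sum_{i\ne t}\lambda_iC_i.$$

**Proof.** The solution $\mathbf s$ does not depend on $\theta$. Write $\ell=\lambda_t$ and $\rho=c_t(\mathbf s)-c_t(\mathbf z)$, so that $\ell\rho\le f(\mathbf s)<A$. Let $R=\{e\notin\operatorname{supp}(\mathbf s):\mathbf x(e)=t\}$. It suffices to prove
$$f(\mathbf x)\le h(R)+2(f(\mathbf s)-m)-\ell\rho+\sum_{i\ne t}\lambda_iC_i, \tag{8}$$
$$h(R)\le4A-2f(\mathbf s)+\kappa(2D+2\eta+\ell\rho). \tag{9}$$

*Proof of (8).* We claim that (5) holds when $i=\mathbf x(e)$, and also when $e$ is added and $\lambda_i=\ell$. If it failed, $\lambda_i$ would be finite and $\lambda_ib_i\ge A-m+v_i$. (For $i=t$, this uses $v_t=v$ and the maximality of $b_t$.) Lemma 2 would then give $f(\mathbf s_e)+\lambda_ic(e)>A+v_i$. But $\lambda_ic(e)\le v_i$ in the first situation and $\lambda_ic(e)\le g_e$ in the second. Either contradicts $f(\mathbf s)<A$.

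Apply Lemma 1 with $\mathbf y=\mathbf s+R$. Put $p_e=\lambda_{\mathbf x(e)}c(e)$ if $\mathbf x(e)\notin\{0,t\}$, and $p_e=0$ otherwise. The term of a skipped element is at most $p_e$.

For an added element, $d_e(i)\le g_e$ at every position of price $\ell$. There are at least two such positions, including $t$, so $-d_e(\mathbf s(e))\le g_e$. There are two cases.

- If $\mathbf x(e)=t$, the term is at most $2g_e$, and it is $0$ when $\mathbf s(e)=t$.
- If $\mathbf x(e)\ne t$, then $d_e(\mathbf x(e))\le g_e+p_e-\ell c(e)$. For $\mathbf x(e)=0$ this holds because $g_e\ge\ell c(e)$. Otherwise it follows from (5) and $\min\{g_e,p_e\}\ge\ell c(e)$.

So every term is at most $2g_e+p_e$, and at most $2g_e+p_e-\ell c(e)$ when $\mathbf s(e)=t$. Summing proves (8).

*Proof of (9).* Suppose first that $\ell(b_t-\rho)\le2D$. By (2) and (5),
$$h(R)\le f(\mathbf s)+\ell c(R)\le f(\mathbf s)+\kappa(2D+\ell\rho).$$
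This implies (9), since $f(\mathbf s)<A$.

Otherwise $\mu_0=D/(b_t-\rho)<\ell/2$, and $\mu_0b_t=D+\mu_0\rho\le D+\ell\rho/2<3A$. Round $\mu_0b_t$ up to a multiple $\theta$ of $\eta$. For this run,
$$\mu(b_t-\rho)\ge D,\qquad 2\mu b_t\le2D+2\eta+\ell\rho.$$

For $Z\in\{X,Y\}$, the $k$-set $\mathbf z+Z$ is feasible and has value at least $m+\mu c(Z)$ by (2). Hence $\mu c(Z)<A-m=D-v$. This has two consequences.

- Since $c(Z)\le b_t-\rho$, both $\mathbf s+W$ and $\mathbf s+Y$ are feasible. Thus $h(W),h(Y)<A$.
- An element $e\in R$ that passes the gain test of $Z$ has $\mu c(e)\le v$, so it fits. Thus any $e\in R$ refused by $Z$ satisfies $h(Z\cup\{e\})-h(Z)<\mu c(e)$, by (2).

Put $R'=R\setminus X$. The function $h$ is non-negative and submodular, and $X\cap Y=\emptyset$. Therefore
$$h(R')\le h(R'\cup X)+h(R'\cup Y)\le h(X)+h(Y)+2\mu c(R).$$
Using (7) with $Q=R\cap X$, we obtain
$$h(R)\le h(R\cap X)+h(R')-h(\emptyset)\le3h(W)+h(Y)-2f(\mathbf s)+2\mu c(R).$$
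Since $c(R)\le\kappa b_t$, this proves (9). □

### 4.4. *The main streaming algorithm*

> **Algorithm 4** (for $k\ge2$ and $B_1>2B_2$).
>
> 1. *First pass.* Maintain the best singleton and the guesses $A$ as in Algorithm 2, but with the interval $(M',100BM']$. For each guess, collect these seeds:
>    - The empty $k$-set $\mathbf 0$.
>    - For $i\le q$ and $v\in\{13\eta,14\eta,\dots,A\}$, the singletons $(e,i)$ with $e\in L(i,v)$. The list $L(i,v)$ holds the 4800 cheapest elements with $c(e)\le B_i$ and $f((e,i))\ge v-\eta$, or all of them if there are fewer.
>    - If $k=2$, a seed $\mathbf z^\circ$ grown from $\mathbf 0$. Add each arriving $e$ at its better position if the gain is at least $0.9A\,c(e)/B_2$ and the total cost of $\mathbf z^\circ$ stays at most $B_2/2$.
> 2. *Second pass.* For each remaining guess, run Extend$(\mathbf z,v,\theta)$ for all its seeds with $f(\mathbf z)<A$ and all positive multiples $v\le A$ and $\theta\le3A$ of $\eta$.
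> 3. Return the best among the singleton, the seeds and the outputs.

Every seed has $t\le2$, because either $k=2$ or the seed leaves one of positions 1 and 2 empty.

**Lemma 5.** *If $A$ is a remaining guess and Algorithm 4 returns a value below $A$, then $\mathsf{opt}\le(2k+3)A$.*

**Proof.** Let $v$ be the least positive multiple of $\eta$ such that $f((e,i))\le v$ for all $i\le q$ and $e\in O_i$. Since $M<A$, we have $v\le A$, and every pair of $\mathbf o$ satisfies $f((e,i))\le v_i$.

**Case 1: $v\ge13\eta$.** Choose $i\le q$ and $e^*\in O_i$ with $f((e^*,i))>v-\eta$, and let $L=L(i,v)$. We find a seed $\mathbf z=(e,i)$ with $e\in L$ and a feasible $\mathbf x\sqsupseteq\mathbf z$, whose other pairs belong to $\mathbf o$, such that
$$f(\mathbf x)\ge\mathsf{opt}-v-\mathsf{opt}/1600. \tag{10}$$

If $e^*\in L$, take $e=e^*$ and $\mathbf x=\mathbf o$. Otherwise $L$ has 4800 elements, none costlier than $e^*$. Let $\mathbf o'$ be $\mathbf o$ without $e^*$, so that $\mathsf{opt}-v\le f(\mathbf o')\le\mathsf{opt}$. Placing any one $e\in L$ at position $i$ of $\mathbf o'$ gives a feasible $k$-set. We bound the sum, over $e\in L$, of the resulting losses in value.

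- For elements outside $\operatorname{supp}(\mathbf o')$, the losses sum to at most the loss from adding them all, by (2). This is at most $f(\mathbf o')$.
- An element moved from another position loses at most twice as much as its deletion would, by (3). By (2), these deletion losses sum to at most the loss from deleting them all, which is at most $f(\mathbf o')$.
- An element already at position $i$ loses nothing.

The total is at most $3\,\mathsf{opt}$, so some $e\in L$ gives (10).

For this seed, $m\ge v-\eta\ge12\eta$ and $D\le A+\eta$. Since $\mathbf x$ is feasible, $C_j\le b_j$ for all $j$. Lemma 4 with $\kappa=1$ gives
$$f(\mathbf x)\le4A-2m+2(D+\eta)+D+(k-2)(2A-m)\le(2k+3)A-km+5\eta.$$
Combining this with (10) and using $2k+3\le7(k-1)$, we get
$$\Big(1-\frac1{1600}\Big)\mathsf{opt}\le(2k+3)A-(k-1)m+6\eta\le(2k+3)A-6(k-1)\eta\le\Big(1-\frac1{1400}\Big)(2k+3)A.$$

**Case 2: $v\le12\eta$ and $k\ge3$.** Take $\mathbf z=\mathbf 0$, $\mathbf x=\mathbf o$ and $\kappa=1$. Here $q=3$ and $D=A+v$, so Lemma 4 gives
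$$\mathsf{opt}\le4A+4D+2\eta+2(k-3)A\le(2k+2)A+50\eta\le(2k+3)A.$$

**Case 3: $v\le12\eta$ and $k=2$.** Take $\mathbf z=\mathbf z^\circ$. Then $t=1$, $b_2\ge B_2/2$ and $\kappa:=B_1/b_1\le4/3$. We apply Lemma 1 to the pass that built $\mathbf z^\circ$, changing $\mathbf o$ into a $k$-set $\mathbf x\sqsupseteq\mathbf z^\circ$. By (6), the terms of the added elements sum to at most $2m$.

Suppose that $m\ge0.45A-v$. Let $\mathbf x$ agree with $\mathbf z^\circ$ on its support and with $\mathbf o$ elsewhere. Then $\mathsf{opt}\le f(\mathbf x)+2m$, $\lambda_2C_2\le2D$ and $D\le0.55A+2v$. Lemma 4 gives
$$\mathsf{opt}\le\tfrac{13}3A+\tfrac{14}3D+\tfrac83\eta\le6.9A+115\eta\le7A.$$

Suppose instead that $m<0.45A-v$. Then every skipped $e\in O_2$ had gain below $0.9A\,c(e)/B_2$ at position 2. Otherwise it was skipped for lack of room, which would give $m+v>0.45A$. Let $\mathbf x=\mathbf z^\circ+(O_1\setminus\operatorname{supp}(\mathbf z^\circ))$. Then $\mathsf{opt}\le f(\mathbf x)+2m+0.9A$ and $C_2=0$. Also
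$$m\ge0.9A\,c_1(\mathbf z^\circ)/B_2\ge1.5A\,c_1(\mathbf z^\circ)/B_1,$$
so $\kappa(3A-2m)\le3A$. Lemma 4 gives
$$\mathsf{opt}\le3.9A+\kappa(3A-2m)+2\kappa(v+\eta)\le6.9A+35\eta\le7A.\qquad\square$$

We can now state the main result.

**Theorem 2.** *For kSMIK with costs at least 1 and arbitrary budgets, there is a deterministic algorithm that makes at most two passes and uses $O(nk\log(B)/\epsilon)$ queries and $O(B\log(B)/\epsilon)$ space. Its approximation ratio is*

- *$\frac{1-\epsilon}{2(k+1)}$ if $f$ is monotone;*
- *$\frac{1-\epsilon}{2k+3}$ if $f$ is non-monotone and $k\ge2$.*

**Proof.** Run Algorithm 2. If $k\ge2$ and $B_1>2B_2$, run Algorithm 4 in parallel and return the better solution. By Theorem 1, only Algorithm 4 remains to be analyzed.

It keeps $O(\log(B)/\epsilon)$ guesses. For each guess, the number of seeds and runs is bounded by an absolute constant. Each run uses $O(nk)$ queries and $O(B)$ space, and so does the construction of the seeds.

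Before a guess $A$ enters the interval, all feasible singletons seen have value below $A/(100B)$. None of them could enter a list or $\mathbf z^\circ$, so a late start changes nothing. The last paragraph of the proof of Theorem 1, with Lemma 5 in place of Lemma 3, now gives the ratio. □

## 5. Counterexamples

**Example 1 (Str must be changed).** In its first pass, Str selects the position of largest gain among those that fit, and tests only that position against a threshold. Its second pass adds elements greedily whenever the gain is positive.

Take $k=2$, unit costs, $B_1=r\ge2$ and $B_2=1$. Let $f$ be additive, with two kinds of elements:

| Element | Value at position 1 | Value at position 2 |
|---|---|---|
| good | $1$ | $2$ |
| poor | $2/r$ | $0$ |

Both passes present one good element, then $r$ poor ones, then $r$ good ones. The best singleton arrives first, so the guesses of Str never change. For a guess $v$ and parameter $\alpha$, its thresholds at positions 1 and 2 are $\alpha v/r$ and $\alpha v$.

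- If $\alpha v\le2$, the first good element fills position 2 and the poor elements fill position 1.
- If $\alpha v>2$, good elements are tested only at position 2 and poor ones only at position 1. All are rejected. The second pass then builds the same solution as in the first case.

Thus Str returns value 4, while $\mathsf{opt}\ge r+2$. The step that fails in Tran *et al.* (2025) is inequality (17). It needs each skipped optimal element to be below the threshold of its *optimal* position.

**Example 2 (Theorem 1 needs a condition on the budgets).** Take $k=2$, unit costs, $B_1=r^2$ and $B_2=1$. The stream presents a set $P$ of $r$ elements and then a set $G$ of $r^2$ elements. With $a=|X_1\cap P|$ and $g=|X_1\cap G|$, put
$$f(\mathbf x)=a+g(1-a/r)+r|X_2|.$$
The gain at position 1 is $1-g/r$ for an element of $P$ and $1-a/r$ for an element of $G$. The gain at position 2 is $r$. Hence $f$ is non-negative and satisfies (2) and (3), and $M=r$.

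Every guess of Algorithm 2 exceeds $r$, so no copy of Scan uses position 2. Each copy takes either nothing or all of $P$, and in the latter case every element of $G$ then has gain $0$ at position 1. The algorithm returns value $r$, while $\mathsf{opt}\ge r^2$.

## 6. Conclusion

The guarantee stated by Tran *et al.* fails for Str but holds for corrected algorithms, given costs at least 1 and, for non-monotone objectives, $k\ge2$. For monotone objectives, and whenever $B_1\le2B_2$, it follows from one pass and one telescoping sum. We leave open whether the non-monotone ratio for a dominant budget can be attained in one pass, or with practical constants.
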